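# Limits of the Growth Rate Estimator in Max Consensus over Gaussian Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under additive link noise, the states in max consensus grow at a constant rate, which a node can estimate by dividing its state by the number of iterations $t$. Muniraju, Tepedelenlioglu and Spanias bound the variance of this estimator by order $1/t$. The extent to which this exponent can be improved is determined here for fixed undirected networks with i.i.d. Gaussian noise. On every connected network of maximum degree $\Delta$, the variance is at least of order $1/(t^2\log(2\Delta))$. Conversely, for every $\epsilon>0$ and every horizon $t$, a tree is constructed on which all nodes have mean square error $O(t^{-2+\epsilon})$. For fixed $\epsilon$, its degree is bounded and its size is polynomial in $t$. A size polynomial in $t$ is also shown to be necessary. Finally, the construction gives $N$-node trees on which max consensus remembers its initial state for a time superpolynomial in the diameter and $\log N$.

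**Index Terms.** Max consensus, growth rate, last passage percolation, superconcentration.

## I. Introduction

In max consensus, each node of a network repeatedly keeps the largest value that it holds or receives. Link noise makes these values drift upward. One remedy is to replace the maximum by a soft maximum [2]. Muniraju, Tepedelenlioglu and Spanias [1] instead estimate the growth rate $\lambda$ in a preliminary run and subtract it in a second run. Their Theorem 4 bounds the variance of the estimate after $t$ iterations by $\sigma^2/t$, where $\sigma^2$ is the noise variance. This is the accuracy of an average of $t$ samples. It leaves open how much a node can benefit from the rest of the network.

The state of a node is a last passage time, and the bound of [1] says that its variance is at most linear in $t$. Improving on linear variance is a well-studied problem in percolation. On lattices, the method of Benjamini, Kalai and Schramm [3] gains a logarithmic factor, as shown for Gaussian directed models in [4], [5]. A power of $t$ is gained in exactly solvable planar models [7], where the variance has order $t^{2/3}$. Basu, Sidoravicius and Sly [6] recently gained a small power for rotationally invariant planar models. On the complete graph with Gumbel weights, the variance per iteration has order $1/\log N$ [8].

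Much smaller fluctuations are known on very large graphs. The argument of Dekking and Host [9] gives bounded fluctuations on regular trees. Benjamini and Zeitouni [10] extend it to graphs containing two disjoint copies of themselves, and Benjamini and Maillard [11] treat the product of a tree and a line. All these graphs grow exponentially, so the corresponding networks have $e^{\Omega(t)}$ nodes. We know of no earlier family of polynomial size, with Gaussian links, on which the bound of [1] improves by a power of $t$.

### A. Statement of Contributions

All results concern fixed connected networks with i.i.d. Gaussian noise.

Theorem 1 shows that the variance of the estimator is always at least of order $1/(t^2\log(2\Delta))$. Theorem 2, the main result, attains mean square error $O(t^{-2+\epsilon})$ at every node of a tree with $t^{O_\epsilon(1)}$ nodes and degree $O_\epsilon(1)$. Hence the supremum of the error exponents on networks of polynomial size is exactly $2$, compared with the exponent $1$ in [1]. With quasi-polynomial size, the lower bound is attained up to a power of $\log t$. The network must grow with $t$, because Theorem 1 also shows that no fixed network beats order $1/t$.

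The analysis of the second run in [1] takes the nodes to have settled after $D$ iterations, where $D$ is the diameter. Theorem 3 gives trees on which the differences between states still depend strongly on the initial measurements after $\exp((D+\log N)^c)$ iterations, for an absolute constant $c>0$.

The construction is motivated by the freezing of polymers on trees [12], the successive freezing temperatures of Derrida's generalized random energy model [13], and hierarchical lattices [14]. Those models prescribe when a path may branch. A network is the same at every iteration, so a path may branch at any time, and controlling this freedom is the main part of our proof. We also rely on a Gaussian convexity theorem of Chen [15].

### B. Paper Organization

Section II gives the model and Section III the background. The lower bounds on the variance are proved in Section IV, and the trees are constructed in Section V. Section VI treats the convergence time, and Section VII concludes.

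Logarithms are natural, $x_+=\max(x,0)$ and $x_-=(-x)_+$. The letters $C$, $C'$, $C_0$ and $c_0$ denote positive absolute constants.

## II. System Model

The network is a connected undirected graph with $N\ge2$ nodes, edge set $\mathcal E$, diameter $D$ and maximum degree $\Delta$. Node $i$ has neighbor set $\mathcal N_i$ and updates its state by
$$x_i(t+1)=\max\Big(x_i(t),\ \max_{j\in\mathcal N_i}\big(x_j(t)+v_{ij}(t)\big)\Big).\tag{1}$$
The $v_{ij}(t)$ are standard Gaussian, independent over ordered pairs and over time. The growth rate $\lambda=\lim_t\mathbb E x_i(t)/t$ does not depend on $i$.

### A. Problem Statement

Except in Section VI, all initial states are zero, and the estimator of [1] is $\hat\lambda_i(t)=x_i(t)/t$. We ask how small its error can be made by the choice of network.

For Gaussian noise, the bound $\operatorname{Var}\hat\lambda_i(t)\le1/t$ follows from the Poincaré inequality. Some restriction on the noise is needed even for this bound. With centered unit exponential noise, the variance at $t=1$ at the center of a large star tends to $\pi^2/6>1$.

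## III. Mathematical Background

### A. Walks and exponential growth rates

At each time step, a *walk* either waits, with weight $0$, or moves from a node $j$ to a neighbor $i$, with weight $v_{ij}(\cdot)$. A walk $\omega$ has total weight $w(\omega)$ and duration $|\omega|$. Let $W_t(a,a')$ be the largest weight of a walk from $a$ at time $0$ to $a'$ at time $t$. Then $x_i(t)=\max_aW_t(a,i)$.

Put $L_t=\max_{a,a'}W_t(a,a')$. For $\gamma>0$ let $f_\gamma(X)=\gamma^{-1}\log\mathbb Ee^{\gamma X}$, and let $f_0(X)=\mathbb EX$. By subadditivity,
$$\phi(\gamma):=\lim_t\frac{f_\gamma(L_t)}t=\inf_t\frac{f_\gamma(L_t)}t .$$
This quantity is nonnegative, and it does not decrease when $\gamma$ or the graph is enlarged.

Chen's theorem [15, Theorem 1] states the following. If $X$ is a convex function of a standard Gaussian vector and $\mathbb Ee^{\gamma X}<\infty$ for all $\gamma>0$, then $\gamma\mapsto f_\gamma(X)$ is convex.

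**Lemma 1.** *Let $X$ be any of $W_t(a,a)$, $x_i(t)$ and $L_t$.*

*(a) For $\gamma\ge0$, we have $f_\gamma(W_t(a,a))\le t\phi(\gamma)$ and $|f_\gamma(X)-t\phi(\gamma)|\le2D\phi(\gamma)$. In particular $\phi(0)=\lambda$.*

*(b) We have $\phi(\gamma)\le\lambda+\gamma/2$, and $\phi(\alpha\gamma)-\lambda\le\alpha(\phi(\gamma)-\lambda)$ for $0\le\alpha\le1$.*

*(c) For $\gamma>0$,*
$$\mathbb E(X-\lambda t)^2\le\frac2\gamma\Big[t\big(\phi(\gamma)-\lambda\big)+4D\phi(\gamma)\Big]+4D^2\lambda^2 .$$

**Proof:** Concatenating closed walks gives $mf_\gamma(W_t(a,a))\le f_\gamma(L_{mt})$, which proves the first claim of (a). Next take the best walk on $[D,D+t]$ and connect both its ends to $a$ in $D$ steps. The added weight is conditionally centered, so Jensen's inequality gives
$$f_\gamma(W_{t+2D}(a,a))\ge f_\gamma(L_t)\ge t\phi(\gamma).$$
Since $0\le W_t(i,i)\le x_i(t)\le L_t$, the rest of (a) follows.

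Each $X$ is convex and $\sqrt t$-Lipschitz in the noise. Gaussian concentration and Chen's theorem give the two claims of (b). The derivative of $f_\gamma(X)$ at $0$ is $\operatorname{Var}(X)/2$, so convexity also gives $\frac\gamma2\operatorname{Var}X\le f_\gamma(X)-f_0(X)$. With (a), this proves (c). ∎

### B. Sums over disjoint time intervals

Give every interval $[s,s']$ a *score* in $[-\infty,\infty)$. The score is a function of the noise at times $s,\dots,s'-1$, and the function depends only on $s'-s$. Let $\Gamma_t\ge0$ be the largest total score of a family of non-overlapping intervals in $[0,t]$. For a window length $\ell$, let $Q(m)$ be the probability that some interval starting in $[0,\ell)$ has score at least $m$.

**Lemma 2.** *If $\alpha>0$ and $z:=\sum_{m=0}^\infty Q(m)e^{\alpha(m+1)}\le1/2$, then $\mathbb Ee^{\alpha\Gamma_t}\le2^{1+t/\ell}$.*

**Proof:** Cover $[0,t]$ by $M=\lfloor t/\ell\rfloor+1$ windows. Only nonnegative scores matter. Describe a family of $k$ intervals by the windows $I_1\le\dots\le I_k$ in which they start and by the integer parts $m_1,\dots,m_k$ of their scores.

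Fix such a description. Put $\tau_0=0$, and let $\tau_i$ be the earliest end of an interval with score at least $m_i$ that starts in $I_i$ and not before $\tau_{i-1}$. If the description occurs, all these stopping times are finite. Given the noise before $\tau_{i-1}$, the probability that $\tau_i<\infty$ is at most $Q(m_i)$. Summing over descriptions,
$$\mathbb Ee^{\alpha\Gamma_t}\le\sum_{k\ge0}\binom{M+k-1}{k}z^k=(1-z)^{-M}\le 2^M. \qquad∎$$

## IV. Lower Bounds on the Variance for Arbitrary Graphs

**Theorem 1 (Lower Bound).** *For every network of Section II, every node $i$ and every $t\ge1$,*
$$\operatorname{Var}\hat\lambda_i(t)\ge\max\Big(\frac{c_0}{t^2\log(2\Delta)},\ \frac1{8\pi|\mathcal E|\,t}\Big).$$

**Proof:** Write $F=x_i(t)$. Build a walk backward from $i$, inspecting one incoming link at each step and using it if its noise is positive. This shows that $F$ dominates a sum of $t$ independent positive parts of standard Gaussians. Hence $\mathbb EF\ge t/\sqrt{2\pi}$. The Paley–Zygmund inequality, applied to the sum, gives $P(F\ge t/10)\ge1/6$.

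**Dependence on the number of edges:** $F$ is positively homogeneous of degree one in a Gaussian vector $\mathbf v$ of dimension $n=2|\mathcal E|t$. Polar coordinates give $\operatorname{Cov}(F,\|\mathbf v\|^2)=\mathbb EF$. By Cauchy–Schwarz, $\operatorname{Var}F\ge(\mathbb EF)^2/(2n)\ge t/(8\pi|\mathcal E|)$.

**Dependence on the degree:** We adapt the monotonicity argument used for Gaussian maxima in [16]. Let $m(\omega)$ count the moves of $\omega$, and put $K=C\sqrt{\log(2\Delta)}$ with $C$ large. Apply the Chernoff bound, with parameter $K/2$, to the event $w(\omega)\ge Km(\omega)/2+t/20$. The probability that this event occurs for some walk ending at $i$ is at most
$$(1+\Delta e^{-K^2/8})^te^{-Kt/40}\le1/12 .$$
Let $\omega^*$ be the almost surely unique optimal walk. Then $\mathcal G=\{0<F\le Km(\omega^*)\}$ has probability at least $1/12$.

Fix $\omega$ with $m=m(\omega)\ge1$. Since $\operatorname{Cov}(w(\omega'),w(\omega))\le m$ for every $\omega'$, the probability $P(\omega^*=\omega\mid w(\omega)=x)$ is nondecreasing in $x$. The density $h_\omega$ of $F$ on $\{\omega^*=\omega\}$ is this probability times the $\mathcal N(0,m)$ density. Therefore
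$$h_\omega(x)\le e^{3/2}h_\omega(x+u)\qquad(0<x\le Km,\ 0\le u\le1/K).$$
Integrating over $u$ and summing over $\omega$ shows that the density of $F$ on $\mathcal G$ is at most $5K$. Thus $|F-\mathbb EF|>1/(240K)$ with probability at least $1/24$, which gives the first bound. ∎

## V. Trees with Nearly Optimal Error

**Theorem 2 (Upper Bound).** *For every $0<\epsilon\le1/2$ and $\tau\ge2$, there is a tree with*
$$\log\Delta\le\epsilon^{-C},\qquad \log N\le\epsilon^{-C}+C\epsilon^{-2}\log(1/\epsilon)\log\tau,\qquad D\le\epsilon^{-C}\tau^\epsilon,\tag{2}$$
*on which, under the Gaussian model of Section II, every node $i$ and every $t\ge1$ satisfy*
$$\mathbb E\big(\hat\lambda_i(t)-\lambda\big)^2\le\epsilon^{-C}\tau^{\epsilon}\Big(\frac1{t^2}+\frac1{\tau t}\Big).$$

Taking $\tau=t$ gives error $O_\epsilon(t^{-2+\epsilon})$. By Theorem 1, this accuracy requires at least of order $t^{1-\epsilon}$ edges. Taking also $\epsilon=1/\log t$, for $t\ge8$, gives error at most $(\log t)^{C'}/t^2$ with $D+\log N\le(\log t)^{C'}$.

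We first outline the proof. By Lemma 1(c), it suffices to make $\phi(\gamma)-\lambda$ very small for a value of $\gamma$ that is not too small. Connect many copies of a tree by long paths. A walk loses weight on each passage between copies, but it can choose a copy whose noise is unusually favorable. If the number of copies is matched to the path length, $\lambda$ rises substantially while $\phi(\gamma)$ barely changes. We repeat this step. Each time, the gap shrinks by the factor $3/4$, whereas $\gamma$ shrinks by a factor close to $1$.

### A. Construction

Let $\theta>0$ be smaller than a suitable absolute constant. All inequalities between parameters below are asserted for such $\theta$. Set
$$A=\lceil\theta^{-1}\log(1/\theta)\rceil,\quad Y=7A/\theta,\quad\kappa=4Y,\quad\mu=\theta^{-6},\quad B=\lceil e^{4\mu^2}\rceil,\quad\beta=1-3\theta .$$
For $j\ge0$, set
$$T_j=\frac{\theta^{-13}}{(1-4\theta)^{j}},\quad\delta_j=\Big(\frac34\Big)^j,\quad\eta_j=\frac{\theta\delta_j}4,\quad\ell_j=\Big\lceil\frac{2T_j}{\eta_j}\Big\rceil,\quad R_j=\Big\lceil\frac{YT_j}\mu\Big\rceil .$$
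Since $T_j\ge\theta^{-13}(1+4\theta j)$, these satisfy
$$\log(B\ell_j)+10A\le T_j,\qquad\ell_{j+1}\le2\ell_j .\tag{3}$$

We build rooted trees $H_0\subset H_1\subset\cdots$. The tree $H_j$ has a distinguished pendant path of length $R_j$ attached at its root, called its *ray*. The tree $H_0$ is a star with $B$ leaves, rooted at its center, together with a ray. Copies of this center are called *hubs*.

For integers $1\le b\le e^{2Y+2A}$ and $1\le r\le R_j$, the *$(b,r)$-join* of $H_j$ is formed from $b$ copies of $H_j$ by identifying the $r$th nodes of their rays. The identified node is the new root. The copies share no edges, so their noise is independent. We obtain $H_{j+1}$ by one of two operations, to be chosen in Section V-D:

1. *Extension:* lengthen the ray to $R_{j+1}$ and keep the root.
2. *Join:* form a $(b,r)$-join and attach a new ray at its root.

Write $\phi_j,\lambda_j,D_j,N_j$ for the quantities of $H_j$. All hubs lie at the same distance $d_j$ from the root, and each lies in a copy of $H_i$ for every $i\le j$. The *skeleton* is the tree without the leaves of its stars. Its degrees are at most $e^{3Y}-1$, and the full tree has maximum degree $B+1$.

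Every node is within distance $\sum_{i\le j}R_i\le YT_j/(2\theta\mu)$ of the root. Using also $(1-4\theta)^A\le\theta^4$, we get
$$\mu D_j\le\theta^{-4}T_j,\qquad2\kappa(d_j+R_j)\le T_j,\qquad6\mu D_{j-A}\le T_j\quad(j\ge A).\tag{4}$$
Moreover $N_0\le2B$ and $N_{j+1}\le e^{3Y}N_j$.

A walk that repeatedly makes the best two-step trip from a hub to a leaf and back shows that $\lambda\ge(1-o(1))\sqrt{\log B}$ as $\theta\to0$. Counting walks gives $\lambda\le\sqrt{2\log(B+2)}$. By Lemma 1(b), all trees considered below therefore satisfy
$$\mu\le\lambda\le\phi(\gamma)\le3\mu\qquad(0\le\gamma\le1).$$

### B. Tours and their gains

A *tour* is a walk, possibly of duration zero, that starts and ends at hubs. At a *price* $\nu\in[\mu,3\mu]$, the *gain* of a tour in $H_j$ is
$$g(\omega)=\frac{w(\omega)-\nu(|\omega|+2d_j)}{T_j}.$$

A *sojourn* is a tour that visits the root at no interior time. If $d_j>0$, a *crossing* is a tour that visits the root and meets hubs only at its two ends. If $d_j=0$, a crossing is a tour of duration zero. Every tour consists of sojourns separated by crossings.

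A crossing lies in the skeleton and lasts at least $2d_j$ steps. Define its *excess* by $\xi(\omega)=(w(\omega)-\kappa|\omega|)/T_j-1$. By (4), a crossing satisfies $w(\omega)-\nu|\omega|\le T_j(2+\xi(\omega))-2\nu d_j$. Hence, if $\omega$ consists of tours $\omega_1,\dots,\omega_k$ separated by crossings, then
$$g(\omega)\le\sum_{i=1}^kg(\omega_i)+\sum_{\text{separating crossings}}(2+\xi_+).\tag{5}$$

At most $(u+1)e^{3Yu}$ crossings have duration $u$ and a given starting time. The Chernoff bound with parameter $1$ and (3) give, for $x\ge0$,
$$P\big(\text{a crossing starting in }[0,\ell_j)\text{ has }\xi\ge x\big)\le\ell_je^{-(1+x)T_j}\le e^{-10A-2x}.\tag{6}$$

We will prove the following by induction.

**Proposition 1.** *The operations can be chosen so that, for every $j$:*

- *(P1) $\phi_j(1/T_j)\le\lambda_j+\delta_j$.*
- *(P2) If $j\ge1$, then $\phi_j(1/T_j)\le\phi_{j-1}(1/T_{j-1})+\eta_{j-1}$.*
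- *(P3) At price $\lambda_j$, and for all $y>0$, the probability that a sojourn starting in $[0,\ell_j)$ has gain at least $y$ is at most $e^{18A-y}$.*

Gains decrease with the price, so (P3) extends to all higher prices.

At a given price, let $p(y)$ be the probability that some tour starting at time $0$ has gain at least $y$. Let $q(y)$ be the same probability for tours starting in $[0,\ell_j)$. The next lemma does not use (P1)–(P3).

**Lemma 3.** *For integers $m\ge1$, we have $p(my)\ge2(p(y)/2)^m$. If $\alpha>0$ and $\nu\ge\phi_j(\alpha/T_j)$, then $p(y)\le2e^{-\alpha y}$ for all $y$.*

**Proof:** Let $s$ be the first time at which a tour from time $0$ with gain at least $y$ ends. Given $s<\infty$, a tour with gain at least $y'$ starts at time $s+2d_j$ with probability $p(y')$. Connect the two tours through the root in $2d_j$ steps. The noise at these steps is independent of both tours, so the connection has nonnegative weight with conditional probability at least $1/2$. In that case the combined gain is at least $y+y'$. Thus $p(y+y')\ge p(y)p(y')/2$, which proves the first claim.

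Suppose $\nu>\phi_j(\alpha/T_j)$. By Lemma 1(a),
$$p(y)\le\sum_tP(L_t-\nu t\ge yT_j)\le Ke^{-\alpha y}$$
for a finite $K$ independent of $y$. Apply this to $my$, use the first claim, and let $m\to\infty$.

The case $\nu=\phi_j(\alpha/T_j)$ follows by a limit. Indeed, for any $y'<y$, a tour with gain at least $y$ has gain above $y'$ at all sufficiently close prices. ∎

From here to the end of the induction, assume (P1)–(P3) for all indices up to $j$, and write $T=T_j$.

The next lemma controls the freedom to start a tour at any time. A union bound would lose the factor $\ell_j$, which grows exponentially in $j$. The smaller trees inside $H_j$ reduce this loss to a constant.

**Lemma 4.** *If $\lambda_j\le\nu\le\phi_j(1/T)$, then $q(y)\le e^{A/2}p(y-6)$. If also $\nu\ge\phi_j(\alpha/T)$ with $0<\alpha\le1$, then $q(y)\le e^{A-\alpha y}$.*

**Proof:** We find $u$ with $2\lceil\ell_j/u\rceil\le e^{A/2}$ such that, for every hub $a$ and every $s\le u$,
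$$P\big(W_s(a,a)\ge\nu s-6T\big)\ge1/2 .\tag{7}$$

**Choose the short window:** If $j<A$, take $u=T/\mu$. Then (7) holds because $W_s(a,a)\ge0$.

If $j\ge A$, put $i=j-A$ and $u=T/\delta_i$. Restrict walks to the copy of $H_i$ containing $a$, and let $X=(W_s(a,a)-\lambda_is)/T$. Lemma 1(a), (4) and (P1) give $\mathbb EX\ge-1$ and $\mathbb Ee^X\le e$. Since $x_+\le e^{x-1}$, it follows that $\mathbb EX_-\le2$. Hence $P(X\ge-4)\ge1/2$. By (P1) and (P2),
$$\nu\le\lambda_i+\delta_i+\sum_{m\ge i}\eta_m\le\lambda_i+2\delta_i ,$$
so $(\nu-\lambda_i)s\le2T$. This proves (7).

In both cases $\ell_j/u\le9\theta^{-7}(4/3)^A$, so $2\lceil\ell_j/u\rceil\le e^{A/2}$.

**Move the start to time zero:** Suppose that a tour with gain at least $y$ starts in $[0,u]$. Take the last such starting time $s$, and the first possible starting hub $a$ in a fixed order. For each $(s,a)$, the event that this pair is selected depends only on the noise from time $s$ onward. By (7), with conditional probability at least $1/2$ we can prefix a closed walk on $[0,s]$ and lose at most $6$ in gain. So the supposed event has probability at most $2p(y-6)$.

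Covering $[0,\ell_j)$ by $\lceil\ell_j/u\rceil$ such windows proves the first claim. The second follows from Lemma 3. ∎

### C. Effect of a join

We use Lemma 2 with $\ell=\ell_j$. Certain walks are assigned scores, and an interval receives the largest score of such a walk occupying it, or $-\infty$ if there is none. Suppose that $z\le1/2$ at an exponent $\alpha\ge1/2$. Suppose also that every closed walk at a hub during $[0,t]$ has gain at most $\Gamma_t$ plus a constant independent of $t$. Lemmas 1(a) and 2 then give
$$\phi(\alpha/T)\le\nu+\frac{T\log2}{\alpha\ell_j}<\nu+\eta_j .\tag{8}$$

The first lemma shows that sufficiently long connecting paths leave $\phi$ almost unchanged.

**Lemma 5.** *Let $\beta\le\alpha\le1$ and $\nu=\phi_j(\alpha/T)$. Let $H'$ be a $(b,r)$-join of $H_j$, with a path of any length attached at its root. Put $c=2\nu r/T$. If $\log b\le\alpha c-2A$, then*
$$\phi_{H'}\big((\alpha-\theta)/T\big)\le\nu+\eta_j .$$

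**Proof:** Define gains and excesses in $H'$ using the unit $T$ and the root distance $d_j+r$. By (4), both (5) and (6) remain valid. A sojourn of $H'$ is a tour in one copy of $H_j$, with its gain reduced by $c$.

Give each sojourn the score $g+2$ and each crossing the score $\xi$. By (5), every tour during $[0,t]$ has gain at most $\Gamma_t$. Lemma 4 and (6) give
$$Q(m)\le be^{A-\alpha(m+c-2)}+e^{-10A-2m}\le e^{2-A-\alpha m}+e^{-10A-2m}.$$
At the exponent $\alpha-\theta$, this yields $z\le C\theta^{-1}e^{-A}\le1/2$. Now apply (8). ∎

The second lemma finds the favorable event that a join will exploit. Its gain lies in a range independent of $j$, which keeps the number of copies bounded.

**Lemma 6.** *Suppose that $\phi_j(\beta/T)>\lambda_j+\delta_j/2$. At the price $\nu=\phi_j(\beta/T)-\eta_j$, there is $y\in[Y-6,2Y]$ with $p(y)\ge e^{-\beta y-A}$.*

**Proof:** Suppose not. The price lies in the range of Lemma 4, so
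$$q(y)\le e^{6-A/2-\beta y}\qquad(Y\le y\le2Y+2).\tag{9}$$
Every $y\in(0,Y]$ has an integer multiple in $[Y,2Y]$. The first claim of Lemma 3 therefore gives $p(y)\le2e^{-\beta y}$ for these $y$, and this is trivial for $y\le0$. By Lemma 4,
$$q(y)\le e^{A-\beta y}\qquad(y\le Y).\tag{10}$$

**Assign scores:** Call a sojourn *large* if $g\ge Y$, and a crossing *large* if $\xi\ge0$. The table lists four scores, with bounds on their contributions to $z$ at the exponent $\beta$.

| Walk | Score | Estimate used | Contribution to $z$ |
|---|---|---|---|
| Tour with $Y\le g\le2Y+2$ | $g+2$ | (9) | $(2Y+5)e^{9-A/2}$ |
| Tour with $g<Y$ | $g-2A$ | (10) | $Ye^{1-A/2}$ |
| Large sojourn | $g+2A+4$ | (P3) | $C\theta^{-1}e^{-A}$ |
| Large crossing | $\xi+2A+2$ | (6) | $Ce^{-8A}$ |

The first row has at most $2Y+5$ nonzero terms, each at most $e^{9-A/2}$. The second has at most $Y$, each at most $e^{1+A-2\beta A}$.

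In the third row, $Q(m)\le\exp(18A-\max(Y,m-2A-4))$. Summing geometric series on both sides of $m=Y+2A+4$ gives $C\theta^{-1}e^{20A-3\theta Y}$, and $3\theta Y=21A$. In the fourth row, $Q(m)\le\exp(-10A-2(m-2A-2)_+)$.

Since $A\ge1/\theta$ and $Y\le\theta^{-3}$, the four contributions sum to at most $1/2$.

**Cut a closed walk:** Split a closed walk at a hub into sojourns and crossings, and let $k$ be the number of large ones of either kind. The other sojourns form at most $k+1$ runs, within which consecutive sojourns are separated by crossings that are not large.

Scan each run from left to right. Merge its sojourns, with the crossings between them, into one tour until the gain reaches $Y$, and then begin a new tour. By (5), each completed tour has gain in $[Y,2Y+2]$. Each run leaves at most one incomplete tour, whose gain is below $Y$.

Apply (5) to the completed tours, the incomplete tours and the large sojourns. The gain of the whole walk is at most the sum of $g+2$ over these pieces, plus the excesses of the large crossings. The term of a completed tour equals its score. The term of an incomplete tour exceeds its score by $2A+2$, and the term of a large item falls short of its score by the same amount.

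The total is therefore at most $\Gamma_t+2A+2$. Now (8) gives $\phi_j(\beta/T)<\nu+\eta_j$, contradicting the definition of $\nu$. ∎

### D. Proof of Proposition 1

We check the initial stage and then choose the operation according to the size of $\phi_j(\beta/T)-\lambda_j$.

**Initial stage:** Lemma 1(b) gives (P1) for $j=0$. Property (P3) holds at every stage with $d_j=0$. Indeed, at most $B+3^u$ sojourns then have duration $u\ge1$ and a given starting time. By (3), the probability in (P3) is at most
$$\ell_j\sum_{u\ge1}(B+3^u)e^{u/2-\mu u-yT_j}\le e^{T_j(1-y)}.$$
This suffices for $y\ge1$, and (P3) is trivial for $y<1$.

**Case 1, $\phi_j(\beta/T)\le\lambda_j+\delta_j/2$:** Use an extension. As an unrooted tree, $H_{j+1}$ is the $(1,R_j)$-join with a path attached. Lemma 5 applies with $\alpha=\beta$, since $c\ge2Y$. It gives
$$\phi_{j+1}(1/T_{j+1})\le\phi_j(\beta/T)+\eta_j .$$
This implies (P2), and it implies (P1) because $\lambda_{j+1}\ge\lambda_j$.

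It remains to check (P3) when $d_j>0$. The sojourns are then unchanged. By (3), the new probability is at most
$$\min\big(1,\,2e^{18A-y/(1-4\theta)}\big)\le(2e^{18A})^{1-4\theta}e^{-y}\le e^{18A-y}.$$

**Case 2, $\phi_j(\beta/T)>\lambda_j+\delta_j/2$:** Take $\nu$ and $y$ from Lemma 6, and use the join with
$$b=\lceil e^{\beta y+A}\rceil,\qquad r=\Big\lfloor\frac{(y-A)T}{2\nu}\Big\rfloor .$$
These values are admissible, and $c:=2\nu r/T$ lies in $[y-A-1,\,y-A]$.

Since $3\theta y\ge4A+2$, we have $\log b\le\beta y+A+1\le c-2A$. This inequality persists when $\nu$ is replaced by the higher price $\phi_j(1/T)$. Lemma 5 with $\alpha=1$ therefore gives (P2). In particular,
$$\phi_{j+1}(1/T_{j+1})\le\lambda_j+\delta_j+\eta_j .\tag{11}$$

**The growth rate rises:** With probability at least $1-(1-p(y))^b>1/2$, some copy has a tour from time $0$ with gain at least $y$. In $H_{j+1}$, at the same price, this tour has gain at least $(1-4\theta)(y-c)\ge(1-4\theta)A$.

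Apply Lemma 3 to $H_{j+1}$ with $\alpha=2/A$. Because $2e^{-2(1-4\theta)}<1/2$, its hypothesis must fail. Lemma 1(b) and (11) now give
$$\nu<\phi_{j+1}\Big(\frac2{AT_{j+1}}\Big)\le\lambda_{j+1}+\frac2A(\delta_j+\eta_j)\le\lambda_{j+1}+\eta_j .$$
Thus
$$\lambda_{j+1}\ge\phi_j(\beta/T)-2\eta_j\ge\lambda_j+\delta_j/2-2\eta_j .\tag{12}$$
By (11) and (12), the new gap is at most $\delta_j/2+3\eta_j\le\delta_{j+1}$. This is (P1).

**The new sojourns:** Put $\nu^*=\phi_j((1-4\theta)/T)$. Lemma 1(b) and (12) give
$$\nu^*\le\phi_j(\beta/T)-\frac\theta\beta\big(\phi_j(\beta/T)-\lambda_j\big)\le\phi_j(\beta/T)-2\eta_j\le\lambda_{j+1}.$$
It is therefore enough to verify (P3) at price $\nu^*$.

Since $|\nu-\nu^*|\le1$ and $2r\le T$, we have $2\nu^*r/T\ge y-A-2$. So a sojourn of $H_{j+1}$ with gain at least $y'$ is a tour of one copy with gain at least $y'/(1-4\theta)+y-A-2$. By (3) and Lemma 4 with $\alpha=1-4\theta$, the probability that one starts in $[0,\ell_{j+1})$ is at most
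$$2b\,e^{A-y'-(1-4\theta)(y-A-2)}\le e^{\theta y+3A+4-y'}\le e^{18A-y'},$$
where we used $\theta y\le14A$. This completes the induction. ∎

### E. Proof of Theorem 2

Take $n=\lceil\log\tau/\log(4/3)\rceil$ and the tree $H_n$. Then
$$\delta_n\le1/\tau,\qquad T_n\le2\theta^{-13}\tau^{18\theta},\qquad\log N_n\le5\mu^2+3Yn .$$
Lemma 1(c) with $\gamma=1/T_n$, together with (P1) and (4), gives
$$\mathbb E(x_i(t)-\lambda_nt)^2\le\frac{2T_nt}\tau+60\,\theta^{-8}T_n^2\le\theta^{-35}\tau^{36\theta}\Big(1+\frac t\tau\Big).$$
Divide by $t^2$, and let $\theta$ be a sufficiently small absolute multiple of $\epsilon$. The bounds (2) follow from the estimate of $N_n$, from (4), and from $\Delta=B+1$. ∎

## VI. Lower Bound on the Convergence Time

On any fixed network, the differences between states eventually forget the initial measurements. With positive probability, one noise sample in the middle of a block of $2D+1$ iterations is so large that every optimal walk uses it. We show that forgetting can take far longer than $D$ iterations. Subtracting a common drift does not affect differences, so the result also applies under exact drift compensation.

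**Theorem 3.** *For every $0<\epsilon\le1/2$ and $\tau\ge2$, there is a tree satisfying (2), with two nodes $a,a'$ exchanged by an automorphism and a number $M\in[D/3,D]$, for which the following holds. Run (1) with the Gaussian noise of Section II, starting from $x_a(0)=M$ and zero elsewhere. Then, for each $t\le\tau$,*
$$P\big(x_a(t)-x_{a'}(t)\ge M/2\big)\ge0.9 .$$

From the all-zero initial state, the same difference is symmetric about zero. The two laws therefore remain at total variation distance at least $0.4$ through time $\tau$. For $\epsilon=1/\log\tau$ and large $\tau$, this time is at least $\exp((D+\log N)^{c_0})$.

**Proof:** Take $H_n$ from Section V-E, and put $T=T_n$ and $\Theta=\mu D_n+T\log(N_n\tau)$. Let $M=\lceil6C_0\Theta\rceil$, with $C_0$ large. Form $H^+$ by lengthening the ray of $H_n$ by $M$. Identify the ray ends of two copies of $H^+$, and call this node the root.

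Let $a$ be a hub and $a'$ its mirror image. We have $2M\le D\le3M$ and $M\le\theta^{-C}\tau^{19\theta}$, so (2) holds.

**Bound the pieces of a walk:** Lemma 5, with $b=1$, $r=R_n$ and $\alpha=1$, gives $\nu:=\phi_{H^+}(\gamma)\le\lambda_n+2/\tau$ at $\gamma=1/(2T)$. Any two hubs $a_1,a_2$ of $H^+$ are within distance $D_n$. Closing up a walk as in Lemma 1(a) gives $f_\gamma(W_u(a_1,a_2))\le(u+D_n)\nu$ in $H^+$.

Apply the Chernoff bound and a union bound over endpoints and times. With probability at least $0.99$, every sojourn during $[0,\tau]$ satisfies
$$w(\omega)\le\lambda_n|\omega|+C_0\Theta .$$

At most $e^{3Yu}+B$ walks of duration $u$ end at a given hub at a given time and visit no hub at an interior time. So, with probability at least $0.99$, all such walks during $[0,\tau]$ satisfy
$$w(\omega)\le\kappa|\omega|+C_0\Theta .$$

**Compare the two states:** A walk ending at $a'$ consists of an initial segment up to its first hub, followed by $k+1$ sojourns separated by $k$ crossings. Each crossing lasts at least $2M$ steps, and $\lambda_n-\kappa\ge1$. On the two events above, its weight is at most
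$$\lambda_nt+2C_0\Theta-k(2M-2C_0\Theta)\le\lambda_nt+2C_0\Theta-kM .$$
A walk starting at $a$ has $k\ge1$, which cancels its initial value $M$. Hence $x_{a'}(t)\le\lambda_nt+2C_0\Theta$.

On the other hand, apply Lemma 1(c) to closed walks at $a$ inside $H_n$. By Chebyshev's inequality, $x_a(t)\ge M+\lambda_nt-C_0\Theta$ with probability at least $0.99$. On all three events, the difference is at least $M-3C_0\Theta\ge M/2$. ∎

## VII. Conclusion

For Gaussian links, the $1/t$ guarantee of [1] improves to $t^{-2+\epsilon}$ on bounded-degree trees of size polynomial in the horizon $t$. No family of networks of polynomial size achieves an exponent above $2$. The same construction shows that the time needed to forget the initial measurements is not bounded by any polynomial in the diameter and $\log N$.

These results describe limits of the method. The constants are far too large for simulation, and the choices made at each stage use the exact values of $\phi_j$. We do not determine the smallest size exponent for a given $\epsilon$, or the behavior of lattices and geometric graphs. In particular, our trees do not answer the question in [10] about undirected percolation on Cayley graphs of subexponential growth.
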